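# Lower bounds for the error term in the distance distribution of Reed-Solomon codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wan gave a formula for the number of codewords of the standard Reed-Solomon code of dimension $k$ over $\mathbb F_q$ at a given distance from a word of degree $k+\ell$. Gao and Li sharpened its error term. We prove lower bounds for this error term. For $3\le\ell\le\sqrt q$ we determine the logarithm of its absolute value, for every word and every distance, up to $O(\ell\sqrt q\ln(2\sqrt q/\ell))$. In particular, suppose that the characteristic $p$ is fixed, the rate stays away from $0$ and $1$, and $3\le \ell=o(\sqrt q)$. Then, for every word of degree $k+\ell$, the number of codewords at distance $q-k-\ell$ differs from its mean by $\binom q{k+\ell}^{1/p+o(1)}$. We also show by examples in odd characteristic that the second term of the Gao-Li bound has the right order. Over every large prime field, for fixed $\ell\ge3$, the error reaches $\exp(\Omega(\sqrt p\ln\ln p))$ at some rate bounded away from $0$ and $1$.

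## 1. Introduction

Many questions about the decoding of Reed-Solomon codes ask how the codewords are distributed around a received word. Let $q=p^s$ with $p$ prime. The standard Reed-Solomon code $\mathcal{RS}_{q,k}$ consists of the vectors $(g(\alpha))_{\alpha\in\mathbb F_q}$ with $g\in\mathbb F_q[x]$ and $\deg g<k$. We consider received words represented by a monic polynomial $f$ of degree $d=k+\ell\le q-1$, where $k\ge1$.

For $0\le r\le d$, let $N(f,r)$ count the polynomials $g$ with $\deg g<k$ for which $f+g$ has exactly $r$ distinct roots in $\mathbb F_q$. This is the number of codewords at distance $q-r$ from $f$. The error term of the Li-Wan formula [11] is
$$R(f,r)=N(f,r)-\binom qr q^{k-r}\sum_{j=0}^{d-r}\binom{q-r}{j}(-q)^{-j}.$$
The case $r=d$ decides whether $f$ is an ordinary word, that is, whether $N(f,d)>0$. We write
$$\Delta=\max_f|R(f,d)|=\max_f\left|N(f,d)-q^{-\ell}\binom qd\right|.$$
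Throughout the paper we assume $2\le\ell\le\sqrt q$ and put
$$c=d/q,\qquad q_1=(\ell-1)\sqrt q,\qquad \gamma=q_1/q,\qquad H(c)=-c\ln c-(1-c)\ln(1-c).$$

### 1.1 The size of the error term

Li and Wan [11] bounded $R(f,r)$ by combining Weil's estimate with a sieve for distinct coordinates. Gao and Li [5] replaced a binomial coefficient in that bound by a coefficient of $(1-z)^{-q_1}(1-z^p)^{-(q-q_1)/p}$. Their saddle point estimate gives
$$\ln\Delta\le\frac qp\big((1+c)\ln(1+c)-c\ln c\big)+q_1\ln(2p).\tag{1}$$
Gao [4] extended this to Hayes classes and added an estimate suited to large $p$. The recent work of Liu, Wu and Zhou [13] on moment subset sums rests on the same majorant. Exact formulas are known for $\ell\le2$ [3, 10, 17]. We know of no lower bound for general $\ell$.

In this paper we study how far (1) can be improved. Our first result applies to every word and every distance.

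**Theorem 1.** *Let $2\le\ell\le\sqrt q$, with $\ell\ge3$ if $p=2$. For every monic $f$ of degree $d$ and every $0\le r\le d$ we have $R(f,r)\neq0$ and*
$$\ln|R(f,r)|=\ln\binom dr+\frac qpH(c)+O\!\left(q_1\ln\frac2\gamma\right),$$
*with an absolute implied constant.*

Taking $r=d$ gives the following.

**Corollary 1.** *Fix $p$ and $\varepsilon>0$, and let $q\to\infty$ with $\varepsilon\le c\le1-\varepsilon$ and $3\le\ell=o(\sqrt q)$. Then, uniformly for all monic $f$ of degree $d$,*
$$\left|N(f,d)-q^{-\ell}\binom qd\right|=\binom qd^{1/p+o(1)}.$$

In this range the first term of (1) can therefore be lowered to $(q/p)H(c)$ and no further, even for a single word. The next result concerns the second term.

**Theorem 2.** *Let $2\le\ell\le\sqrt q$.*

*(a) For every $k$ we have $\ln\Delta\le\frac qpH(c)+q_1\ln(4p)$.*

*(b) Fix an odd prime $p$ and $\varepsilon>0$. There are positive constants $\kappa,q_0$ such that*
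$$\ln\Delta\ge\frac qpH(c)+\kappa q_1$$
*whenever $q\ge q_0$, $\ell>p$ and $\varepsilon\le c\le1-\varepsilon$.*

*(c) Fix $c_0\in(0,1)$. There is a constant $C$ with the following property. If $p\ge C$, $q$ is an even power of $p$, and $\ell=p^b+1$ for an integer $b\ge0$, then some $k$ satisfies $|c-c_0|\le C\sqrt{p\gamma}$ and*
$$\ln\Delta\ge\frac qpH(c)+q_1(\ln p-C).$$

Over a prime field the term $(q/p)H(c)$ is negligible, and (1) gives $\ln\Delta\le O(\ell\sqrt p\ln p)$. Here a different order of magnitude appears.

**Theorem 3.** *Let $q=p$.*

*(a) Fix $\ell\ge3$ and put $n=2\lfloor(\ell-1)/2\rfloor$. For every large prime $p$ there is a $k$ with $1/(70\ell)\le c\le1/2$ and*
$$\ln\Delta\ge(n-o(1))\sqrt p\,\ln\ln p.$$

*(b) Let $\ell=2$. For infinitely many primes $p$ there is a $k$ with $1/140\le c\le1/2$ and $\ln\Delta\ge\sqrt p\,(\ln\ln p-O(1))$.*

*(c) Let $\ell=2$. Assume that, for some $\theta<1$, no Dirichlet $L$-function has a zero with real part greater than $\theta$. Then $\ln\Delta\le O_\theta(\sqrt p\ln\ln p)$ for every $k$.*

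**Remark.** The hypothesis in (c) follows from the generalized Riemann hypothesis. With $\theta=7/8$ it is also the main theorem of the recent preprint [15]; see [12]. We keep it as a hypothesis, and nothing else in the paper depends on it.

### 1.2 Preliminaries

The generating functions and the use of Cauchy's inequality come from [3, 5, 11]. The new step in Theorem 1 is arithmetic: we show that the dominant part of $q^\ell R(f,r)$ is a nonzero integer with a very large divisor. We use the following notation.

- $\mathcal M_i$ is the set of monic polynomials of degree $i$ over $\mathbb F_q$.
- For monic $g$, put $\langle g\rangle=t^{\deg g}g(1/t)\bmod t^{\ell+1}$. These classes form a multiplicative group $\mathcal E$ of order $q^\ell$, with character group $\hat{\mathcal E}$. We write $\chi(g)$ for $\chi(\langle g\rangle)$.
- $M_i(\chi)=\sum_{g\in\mathcal M_i}\chi(g)$ and $S(\chi)=M_1(\chi)$. For $\chi\ne1$ we have $M_i(\chi)=0$ when $i\ge\ell$, and Weil's bound gives $|S(\chi)|\le q_1$ (see [4, Section 2]).
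- $e(y)=e^{2\pi iy}$ and $\psi(y)=e(\mathrm{Tr}(y)/p)$, where $\mathrm{Tr}$ is the trace to $\mathbb F_p$.
- For $u\in x\mathbb F_q[x]$ of degree at most $\ell$, put $\chi_u(g)=\psi\big(\sum u(\alpha)\big)$, where $\alpha$ runs over the roots of $g$ in $\overline{\mathbb F}_q$ with multiplicity. By Newton's identities $\chi_u\in\hat{\mathcal E}$.
- The letter $\varpi$ denotes a prime.

We often use that $\ell\ln q=O(q_1)$ and $\ln\binom ab=aH(b/a)+O(\ln(a+1))$.

Section 2 expresses the error term through the coefficients of a family of polynomials. Section 3 studies the size and divisibility of these coefficients, and Section 4 treats prime fields. The main results are proved in Section 5, and Section 6 concludes the paper.

## 2. Generating functions and the error term

For $\chi\in\hat{\mathcal E}$ define
$$P_\chi(z)=\prod_{\alpha\in\mathbb F_q}\big(1-\chi(x-\alpha)z\big)=\sum_{j=0}^qa_j(\chi)z^j.$$
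All its zeros lie on the unit circle, so $|a_j(\chi)|=|a_{q-j}(\chi)|$. If $\chi$ has order $h$ and $|z|<1$, then
$$\ln P_\chi(z)=-\sum_{m\ge1}S(\chi^m)\frac{z^m}m=\frac qh\ln(1-z^h)-\sum_{h\nmid m}S(\chi^m)\frac{z^m}m.\tag{2}$$

Let $B_r(\chi)$ be the sum of $\chi(g)$ over those $g\in\mathcal M_d$ with exactly $r$ distinct roots in $\mathbb F_q$. Inclusion-exclusion over sets of $j$ roots gives
$$B_r(\chi)=(-1)^r\sum_{j=r}^d\binom jr a_j(\chi)M_{d-j}(\chi).\tag{3}$$
If $\chi\ne1$, only the terms with $j>k$ contribute. For a subgroup $X\subseteq\hat{\mathcal E}$ put
$$\Sigma_X=\sum_{\chi\in X,\ \chi\ne1}\overline{\chi(f)}\,B_r(\chi).$$

**Proposition 1.** *We have $q^\ell R(f,r)=\Sigma_{\hat{\mathcal E}}$ and*
$$q^{-\ell}\max_{\chi\ne1}|a_d(\chi)|\le\Delta\le\max_{\chi\ne1}|a_d(\chi)|.\tag{4}$$
*If $q^2$ divides $|X|$, then $\Sigma_X$ is a nonzero integer.*

**Proof.** By orthogonality, $\Sigma_X+B_r(1)$ is $|X|$ times the number of $g\in\mathcal M_d$ that have exactly $r$ distinct roots in $\mathbb F_q$ and satisfy $\chi(g)=\chi(f)$ for all $\chi\in X$. For $X=\hat{\mathcal E}$ this number is $N(f,r)$. By (3),
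$$B_r(1)=\sum_{j=r}^d(-1)^{j-r}t_j,\qquad t_j=\binom jr\binom qjq^{d-j},$$
which is $q^\ell$ times the main term. This proves the first assertion. Since $B_d(\chi)=(-1)^da_d(\chi)$, Fourier inversion on $\mathcal E$ gives (4).

For the last assertion it suffices to show that $q^2\nmid B_r(1)$. The ratio
$$\frac{t_j}{t_{j-1}}=\frac{q-j+1}{(j-r)q}\qquad(r<j\le d)$$
has $p$-adic valuation at most $0$, and the valuation is negative when $j\ge2$. Since $d\ge2$, the term $t_d$ has strictly smaller valuation than all the others. As $d<q$, Kummer's theorem gives
$$v_p(B_r(1))=v_p\binom dr+v_p\binom qd\le(s-1)+s<2s.\qquad\blacksquare$$

## 3. Size and divisibility of the coefficients

We begin with upper bounds.

**Lemma 1.** *If $\chi\ne1$ has order $h$ and $0\le j\le q$, then*
$$\ln|a_j(\chi)|\le\frac qhH(j/q)+q_1\ln\frac4\gamma,\tag{5}$$
$$\ln|a_j(\chi)|\le\frac qpH(j/q)+q_1\ln(4p).\tag{6}$$

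**Proof.** By symmetry we may assume $0<\beta=j/q\le1/2$. Put $w=\beta/(1-\beta)\le1$, so that $H(\beta)=\ln(1+w)-\beta\ln w$. For $0<\rho<1$, Cauchy's inequality and (2) give
$$\ln|a_j(\chi)|\le-j\ln\rho+\frac qh\ln(1+\rho^h)-q_1\ln(1-\rho).\tag{7}$$
Take $\rho=w^{1/h}e^{-\gamma}$. Then $1-\rho\ge\gamma/2$ and $j\gamma\le q_1/2$, and (5) follows. It implies (6) when $\gamma\ge1/p$.

If $h\ge p^2$, take $\rho=(w/e)^{1/p}$ in (7). Then $1-\rho\ge1/(2p)$ and
$$\frac qh\ln(1+\rho^h)\le\frac q{2p}\Big(\frac we\Big)^2\le\frac qp\cdot\frac{\beta^2}2.$$
Since $\beta+\beta^2/2\le\ln(1+w)$, we obtain (6).

It remains to treat $h=p$ and $\gamma<1/p$. The last sum in (2) has derivative
$$\Big(1+\frac{z^p}{1-z^p}\Big)\sum_{m=1}^{p-1}S(\chi^m)z^{m-1}.$$
Integrate along the segment from $0$ to $z$, and put $v=z^p$. The sum is then at most, in absolute value,
$$q_1\sum_{m<p}\frac1m+q_1\int_{[0,v]}\frac{|d\xi|}{|1-\xi|}\le q_1\ln(2p)+q_1\ln\frac{2(1+|v|)}{|1-v|}.$$
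Here we used that the integral equals $\ln\frac{1+|1-v|+|v|}{1+|1-v|-|v|}$. Since $q_1<q/p$, it follows that
$$|P_\chi(z)|\le|1-v|^{q/p-q_1}(1+|v|)^{q_1}(4p)^{q_1}\le(1+|z|^p)^{q/p}(4p)^{q_1}.$$
By continuity this holds for $|z|\le1$. Cauchy's inequality on $|z|=w^{1/p}$ gives (6). $\blacksquare$

The next lemma shows that the relevant coefficients have a common divisor of nearly the size allowed by (5).

**Lemma 2.** *There is a positive integer $G$ such that $a_j(\chi)/G$ is an algebraic integer for all $\chi$ of order $p$ and all $k<j\le d$, and*
$$\ln G\ge\frac qpH(c)-O\!\left(q_1\ln\frac2\gamma\right).$$

**Proof.** Put $m=\lceil q_1\rceil$ and $A=q/p-m$. If $A\le0$, take $G=1$. Otherwise, each $p$-th root of unity $\omega$ occurs among the values $\chi(x-\alpha)$ exactly
$$\frac1p\sum_{i=0}^{p-1}\omega^{-i}S(\chi^i)\ge\frac qp-q_1\ge A$$
times. Hence $P_\chi(z)$ is $(1-z^p)^A$ times a polynomial of degree $pm$ whose coefficients are algebraic integers. For $k<j\le d$, the coefficient $a_j(\chi)$ is therefore a combination, with algebraic integer coefficients, of the numbers $\binom Ai$ with $i_0\le i\le i_1$, where
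$$i_0=\max\{0,\lceil k/p\rceil-m\},\qquad i_1=\min\{A,\lfloor d/p\rfloor\}.$$
Let $G$ be the greatest common divisor of these numbers. Put $n=i_1-i_0$, so that $0\le n\le2m\le4q_1$.

By Legendre's formula,
$$v_\varpi\binom Ai=\sum_{\nu\ge1}\left(\Big\lfloor\frac A{\varpi^\nu}\Big\rfloor-\Big\lfloor\frac i{\varpi^\nu}\Big\rfloor-\Big\lfloor\frac{A-i}{\varpi^\nu}\Big\rfloor\right).$$
Each summand is $0$ or $1$. It is constant for $i_0\le i\le i_1$ unless $\varpi^\nu$ divides an integer in $(i_0,i_1]$ or in $(A-i_1,A-i_0]$. Thus $\binom A{i_0}$ divides $GL_1L_2$, where $L_1,L_2$ are the least common multiples of the integers in these two intervals.

The same formula shows that $\mathrm{lcm}(y+1,\dots,y+n)$ divides $\binom{y+n}n\mathrm{lcm}(1,\dots,n)$. Indeed, each prime power exceeding $n$ that divides one of $y+1,\dots,y+n$ contributes $1$ to the valuation of the binomial coefficient. Chebyshev's bound $\mathrm{lcm}(1,\dots,n)\le4^n$ now gives $L_1,L_2\le4^n\binom qn$. Therefore
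$$\ln G\ge\ln\binom A{i_0}-O\!\left(q_1\ln\frac2\gamma\right).$$

Finally, with $\phi(y)=-y\ln y$ we have
$$AH(i_0/A)=q\Big(\phi\Big(\frac{i_0}q\Big)+\phi\Big(\frac{A-i_0}q\Big)-\phi\Big(\frac Aq\Big)\Big).$$
The three arguments differ by $O(\gamma)$ from $c/p$, $(1-c)/p$ and $1/p$. On $[0,1]$, such a change alters $\phi$ by $O(\gamma\ln(2/\gamma))$. Hence $\ln\binom A{i_0}=(q/p)H(c)+O(q_1\ln(2/\gamma))$. $\blacksquare$

Our examples come from degenerate quadratic forms. Their use to attain Weil's bound is familiar from curves with many points; see van der Geer and van der Vlugt [6].

**Lemma 3.** *Let $p$ be odd. Let $b$ be an integer with $0\le b<s/2$ and $p^b<\ell$, and suppose $b\ge1$ if $s$ is odd. For either sign in $S=\pm p^{\,b+\lfloor s/2\rfloor}$ there is a character $\chi\ne1$ with*
$$P_\chi(z)=(1-z^p)^{(q-S)/p}(1-z)^S.$$

**Proof.** Put $t=\lceil s/2\rceil-b$, so that $2\le2t\le s$. Let $U$ be a nondegenerate quadratic space of dimension $2t$ over $\mathbb F_p$, hyperbolic if $S>0$ and elliptic if $S<0$. The Gauss sum of each nonzero multiple of its form is $\pm p^t$, with the sign of $S$.

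Form the orthogonal sum of $U$, of $\lfloor s/2\rfloor-t$ hyperbolic planes and, if $s$ is odd, of a nondegenerate line. This space is isometric to $\mathbb F_q$ with the form $\mathrm{Tr}(ay^2)$ for some $a\neq0$. Indeed, nondegenerate forms are classified by dimension and discriminant, and the factor $a$ multiplies the discriminant by its norm.

Let $V\subseteq\mathbb F_q$ be the sum of $U$ and one isotropic line from each of the added planes. It has codimension $b$. Let $V^\circ$ be its annihilator under the pairing $\mathrm{Tr}(xy)$, and write
$$\prod_{\beta\in V^\circ}(x-\beta)=\sum_{i=0}^b\mu_ix^{p^i}.$$
This linear map has kernel $V^\circ$, so its adjoint $y\mapsto\sum_i(\mu_iy)^{p^{s-i}}$ has image $V$. Substituting $y=x^{p^b}$ shows that $L(x)=\sum_i\mu_i^{p^{s-i}}x^{p^{b-i}}$ maps $\mathbb F_q$ onto $V$.

The trace is invariant under Frobenius. Hence $\mathrm{Tr}(aL(x)^2)=\mathrm{Tr}(u(x))$ on $\mathbb F_q$ for some $u(x)=\sum_{i\le b}u_ix^{p^i+1}$, and $\deg u\le\ell$. The form on $V$ factors through the projection to $U$. Thus, for $p\nmid m$,
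$$S(\chi_u^m)=\frac q{p^{2t}}\cdot(\pm p^t)=S.$$
In particular $\chi_u$ has order $p$, and (2) gives the result. $\blacksquare$

## 4. Prime fields

In this section $q=p$ is large and $\ell$ is fixed. We first show that a few large exponential sums force a large coefficient of index proportional to $p$.

**Lemma 4.** *Let $\chi=\chi_u$ with $2\le\deg u\le\ell$. Let $1\le M<p$ be an integer, and suppose that*
$$F=-\sum_{m\le M}\frac{\operatorname{Re}S(\chi^m)}m\ge\ell\sqrt p.$$
*Then $\ln|a_j(\chi)|\ge F-O_\ell(\sqrt p)$ for some $j$ with $p/(70\ell)\le j\le p/2$.*

**Proof.** The Fourier series of the integrable function $y\mapsto\ln|P_\chi(e(y))|$ is given by (2). Its Fejér mean at $0$ is at most its maximum, so
$$\max_{|z|=1}\ln|P_\chi(z)|\ge-\sum_{m\le M}\Big(1-\frac mM\Big)\frac{\operatorname{Re}S(\chi^m)}m\ge F-q_1.$$
Thus $K=\max_j|a_j(\chi)|\ge e^{F-q_1}/(p+1)>1$, and this maximum is attained at some $0<j<p$. Put $g(y)=P_\chi(e(y/p))$. By Fourier inversion modulo $p$, some integer $y_0$ has $|g(y_0)|\ge K$.

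Put $m=\lceil\sqrt p\rceil$ and $L=2\ell m<p/2$. The function $w(y)=\max\{0,1-|y|/L\}$ on $\mathbb Z/p\mathbb Z$ has mean $L/p$, and its Fourier coefficients are nonnegative with sum $1$. Weil's bound gives
$$\sum_{\alpha\in\mathbb F_p}w(y_0+u(\alpha))\ge L-q_1\ge\ell m.$$
Now $u$ takes each value at most $\ell$ times, and $g(y)=0$ when $y\equiv-u(\alpha)\pmod p$. So $g$ has distinct integer zeros $y_1,\dots,y_m$ within distance $L$ of $y_0$.

Put $\eta=1/(70\ell)$, and let $K'$ be the maximum of $|a_j(\chi)|$ over $\eta p\le j\le(1-\eta)p$. For real $y$ define
$$g_1(y)=\sum_{j<\eta p}a_j(\chi)e(jy/p)+\sum_{j>(1-\eta)p}a_j(\chi)e((j-p)y/p).$$
Then $|g-g_1|\le pK'$ at the integers, and $|g_1^{(m)}|\le pK(2\pi\eta)^m$ everywhere. By the Hermite-Genocchi formula for divided differences,
$$\left|\sum_{i=0}^m\frac{g_1(y_i)}{\prod_{j\ne i}(y_i-y_j)}\right|\le\frac{pK(2\pi\eta)^m}{m!}.$$
Since the $y_i$ are distinct integers,
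$$\sum_{i=0}^m\prod_{j\ne i}|y_i-y_j|^{-1}\le\sum_{i=0}^m\frac1{i!(m-i)!}=\frac{2^m}{m!}.$$
When we replace $g_1$ by $g$ in the divided difference, only the term $i=0$ remains. Using $L^m/m!\le(2e\ell)^m$ and $4\pi e<35$, we obtain
$$K\le\frac{pL^m}{m!}\big(K(2\pi\eta)^m+2^mK'\big)\le p2^{-m}K+p(4e\ell)^mK'.$$
Hence $\ln K'\ge\ln K-O_\ell(\sqrt p)$. The symmetry $j\leftrightarrow p-j$ completes the proof. $\blacksquare$

The next lemma supplies such sums. It combines Katz's monodromy theorems with a moment argument, in the spirit of Lamzouri's work on cubic sums [9].

**Lemma 5.** *Fix an even $n\ge2$. Put $M=\lfloor\ln p/\ln\ln p\rfloor$ and*
$$t_m(a)=-\frac1{\sqrt p}\sum_{x\in\mathbb F_p}\psi\big(m(x^{n+1}+ax)\big)\in[-n,n].$$
*Then some $a\in\mathbb F_p$ satisfies $\sum_{m\le M}t_m(a)/m\ge(n-o(1))\ln\ln p$.*

**Proof.** Substituting $x\mapsto x/m$ shows that $t_m$ is the trace function of $\mathcal F_m$, the normalized Fourier transform of the Artin-Schreier sheaf of $m^{-n}x^{n+1}$. For $p$ large in terms of $n$, this sheaf has the following properties ([7, Theorem 19]; see also [8, Section 7.13]):

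- it is lisse of rank $n$ on the affine line and pure of weight $0$;
- all its slopes at infinity equal $(n+1)/n$;
- its geometric monodromy group is $\mathrm{Sp}_n$.

Since $x^{n+1}+ax$ is odd, the traces are real over every finite extension. So $\mathcal F_m$ is arithmetically self-dual, and its arithmetic monodromy group is also $\mathrm{Sp}_n$.

Suppose that $\mathcal F_m\cong\mathcal F_{m'}\otimes\mathcal L$ geometrically, with $\mathcal L$ lisse of rank one. Taking determinants shows that $\mathcal L$ has order dividing $n$. It is then tame on the affine line, hence trivial. Fourier inversion gives $m^n\equiv m'^n\pmod p$, which for $m,m'\le M$ forces $m=m'$. By the Goursat-Kolchin-Ribet criterion [8, Proposition 1.8.2], both monodromy groups of $\bigoplus_{m\le M}\mathcal F_m$ equal $\mathrm{Sp}_n^M$.

Consider a representation of this group of dimension $D$. The associated sheaf has slopes at most $2$ at infinity. By the Euler-Poincaré formula, its part without invariants has $\dim H^1_c\le D$. By Deligne's theorem [2], the average of its trace over $a\in\mathbb F_p$ therefore differs by at most $D/\sqrt p$ from the Haar average over $\mathrm{USp}(n)^M$.

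Fix an integer $J\ge1$, and put $W(a)=\prod_{m\le M}(n+t_m(a))^J\ge0$. Let $t$ be the trace of a Haar random element of $\mathrm{USp}(n)$, and put
$$\mu=\mathbb E(n+t)^J\ge1,\qquad\nu=\mathbb E\,t(n+t)^J.$$
Both $W$ and $Wt_m$ are traces of representations of dimension at most $n(2n)^{JM}=p^{o(1)}$. Thus, uniformly for $m\le M$,
$$\frac1p\sum_aW(a)=\mu^M+o(1),\qquad\frac1p\sum_aW(a)t_m(a)=\nu\mu^{M-1}+o(1).$$
The $W$-weighted average of $\sum_{m\le M}t_m(a)/m$ is therefore $(\nu/\mu+o(1))\ln\ln p$. Finally, $\nu/\mu\to n$ as $J\to\infty$, because $n$ is the largest point in the support of $t$. $\blacksquare$

The last lemma follows the argument of Montgomery and Vaughan [14], who assumed the generalized Riemann hypothesis. We include the proof to show that a zero-free half-plane suffices.

**Lemma 6.** *Assume the hypothesis of Theorem 3(c), and let $\lambda$ be the Legendre symbol modulo $p$. Uniformly for real $\alpha$,*
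$$\sum_{m\le\sqrt p}\frac{\lambda(m)e(m\alpha)}m=O_\theta(\ln\ln p).$$

**Proof.** We may assume $\theta\ge1/2$. Put $D=(\ln p)^3$. Let $Y\ge D$ be the largest $x\le\sqrt p$ such that $|\alpha-b/v|\le D/x$ for some fraction with $1\le v\le D$, and fix this fraction.

For $Y<x\le\sqrt p$, Dirichlet's theorem gives a reduced fraction with $|\alpha-b'/v'|\le v'^{-2}$ and $D<v'\le x/D$. Under these conditions [14, Corollary 1] gives
$$\sum_{m\le x}\lambda(m)e(m\alpha)\ll\frac x{\ln x}+\frac{x(\ln D)^{3/2}}{\sqrt D}\ll\frac x{\ln x}.$$
By partial summation, the terms with $m>Y$ contribute $O(\ln\ln p)$. The terms with $Y/D<m\le Y$ contribute $O(\ln D)$. For $m\le Y/D$ we may replace $\alpha$ by $b/v$ at a total cost of $O(1)$.

Put $y=(\ln p)^{6/(1-\theta)}$. The integers with no prime factor above $y$ contribute at most $\prod_{\varpi\le y}(1-1/\varpi)^{-1}\ll_\theta\ln\ln p$. Write each remaining integer as $m'\varpi$, where $\varpi>y$ is its largest prime factor. For fixed $m'$, the prime $\varpi$ runs over an interval.

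Expand $e(m'\varpi b/v)$ in Dirichlet characters $\xi$ modulo $v$. There are at most $D$ of them, and the coefficients have modulus at most $1$. Each $\lambda\xi$ is nonprincipal, so the explicit formula [1, Chapters 19 and 20] and the hypothesis give
$$\sum_{\varpi\le x}(\lambda\xi)(\varpi)\ln\varpi\ll x^\theta(\ln p)^2\qquad(x\le p).$$
By partial summation, the remaining integers contribute $\ll_\theta\sum_{m'\le p}m'^{-1}Dy^{\theta-1}(\ln p)^2\ll1$. $\blacksquare$

## 5. Proof of the main results

**Proof of Theorem 1.** Put $\Lambda=q_1\ln(2/\gamma)$. For $k<j\le d$ we have
$$\binom jr\le\binom dr,\qquad|M_{d-j}(\chi)|\le q^\ell,\qquad qH(j/q)=qH(c)+O(\ell\ln q).$$
By (3) and (5), every character of order $h>1$ satisfies
$$|B_r(\chi)|\le\binom dr\exp\Big(\frac qhH(c)+O(\Lambda)\Big).\tag{8}$$
Since $h\ge p$, the upper bound follows from Proposition 1.

For the lower bound, let $G'$ be the greatest common divisor of the numbers $\binom jr$ with $\max\{r,k+1\}\le j\le d$. The identity $\binom dr\binom{d-r}{d-j}=\binom jr\binom dj$ shows that $\binom dr$ divides $\binom jr\,d(d-1)\cdots(k+1)$ for each such $j$. Hence $G'\ge q^{-\ell}\binom dr$.

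Let $X=\{\chi:\chi^p=1\}$. The $p$-th powers in $\mathcal E$ are the truncated series in $t^p$, so $|X|=q^{\ell-\lfloor\ell/p\rfloor}$. Our assumption on $\ell$ ensures that $q^2$ divides $|X|$. By Proposition 1, both $\Sigma_{\hat{\mathcal E}}$ and $\Sigma_X$ are nonzero integers.

By (3) and Lemma 2, the rational numbers $\Sigma_{\hat{\mathcal E}}/G'$ and $\Sigma_X/(GG')$ are algebraic integers. They are therefore nonzero integers, and
$$|\Sigma_{\hat{\mathcal E}}|\ge\binom dre^{-O(\Lambda)},\qquad|\Sigma_X|\ge\binom dr\exp\Big(\frac qpH(c)-O(\Lambda)\Big).\tag{9}$$
The characters outside $X$ have order at least $p^2\ge2p$, so (8) gives
$$|\Sigma_{\hat{\mathcal E}}-\Sigma_X|\le\binom dr\exp\Big(\frac q{2p}H(c)+O(\Lambda)\Big).$$

Let $C$ be a large absolute constant. If $(q/p)H(c)\ge C\Lambda$, then $|\Sigma_{\hat{\mathcal E}}|\ge|\Sigma_X|/2$, and the second bound in (9) gives the result. Otherwise $(q/p)H(c)=O(\Lambda)$, and the first bound gives it. $\blacksquare$

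**Remark.** The restriction on $\ell$ is needed. For $\ell=1$ and $p\nmid d$, the error $R(f,d)$ is zero [10]. For $p=\ell=2$, the characters of order $2$ have $P_\chi=(1-z^2)^{q/2}$. They contribute nothing to $R(f,d)$ when $d$ is odd, and (5) then gives $\ln|R(f,d)|\le(q/4)H(c)+O(\sqrt q\ln q)$.

**Proof of Theorem 2.** Part (a) follows from (4) and (6).

For part (b), apply Lemma 3 with $b=\lfloor\log_p(\ell-1)\rfloor\ge1$ and $S>0$. Then $S\ge p^{-3/2}q_1$. With $A=(q-S)/p$, the polynomial
$$P_\chi(-z)=(1+z^p)^A(1+z)^S$$
has nonnegative coefficients. Take $i=\lfloor cA\rfloor$, so that $cS\le d-pi<cS+p$. For large $q$ we obtain
$$\ln|a_d(\chi)|\ge\ln\binom Ai+\ln\binom S{d-pi}=\frac qpH(c)+\Big(1-\frac1p\Big)SH(c)+O_{p,\varepsilon}(\ln q).$$
Since $\ell\ln q=o(q_1)$, part (b) follows from (4).

For part (c), the symmetry of the coefficients allows us to assume $c_0\le1/2$. Apply Lemma 3 with $S=-q_1$. Put $\tau=\ln(c_0/(1-c_0))\le0$ and $z_0=e^{(\tau+i\pi)/p}$. Then $z_0^p=-e^\tau$ and $|1-z_0|\le|\tau+i\pi|/p$, so
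$$\ln|P_\chi(z_0)|\ge\frac qp\ln(1+e^\tau)+q_1\ln\frac p{|\tau+i\pi|}.$$
Some $j$ satisfies $|a_j(\chi)z_0^j|\ge|P_\chi(z_0)|/(q+1)$. With $\beta=j/q$, Pinsker's inequality gives
$$\ln(1+e^\tau)-\beta\tau=-\beta\ln c_0-(1-\beta)\ln(1-c_0)\ge H(\beta)+2(\beta-c_0)^2.$$
Consequently
$$\ln|a_j(\chi)|\ge\frac qp\big(H(\beta)+2(\beta-c_0)^2\big)+q_1\big(\ln p-O_{c_0}(1)\big).$$
Comparison with (6) shows that $(\beta-c_0)^2=O_{c_0}(p\gamma)$. Also $|a_j(\chi)|\le q^{\min\{j,q-j\}}$ and $\ell\ln q=O(q_1)$, so $\ell<j<q-\ell$ when $p$ is large. Take $d=j$ and apply (4). $\blacksquare$

**Remark.** Part (b) is false for $p=2$. Let $\chi$ have order $2$, and put $\sigma=S(\chi)/q$ and $y=-2\operatorname{Re}z/(1+|z|^2)$. Then
$$\ln|P_\chi(z)|=\frac q2\ln(1+|z|^2)+\frac q4\big((1+\sigma)\ln(1+y)+(1-\sigma)\ln(1-y)\big).$$
The last bracket is largest at $y=\sigma$, where it is at most $2\sigma^2$. We apply Cauchy's inequality to these characters and (5) to the others. This gives
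$$\ln\Delta\le\frac q2H(c)+\frac{(\ell-1)^2}2\qquad\text{whenever }\gamma\ln\frac4\gamma\le\frac{H(c)}4.$$

**Proof of Theorem 3.** For part (a), take $u=x^{n+1}+ax$, with $a$ and $M$ from Lemma 5. Then $\deg u\le\ell$, and Lemma 4 applies with $F\ge(n-o(1))\sqrt p\ln\ln p$. Take $d=j$ and apply (4).

For part (b) we use the classical device of Paley [16], forcing small integers to be quadratic residues. Let $M$ be large. By Linnik's theorem there is a prime $p\equiv1\pmod{4\prod_{\varpi\le M}\varpi}$ with $\ln p=O(M)$. By quadratic reciprocity, every $m\le M$ is a residue modulo $p$. Take $u=ax^2$ with $a$ a nonresidue. Then $S(\chi_u^m)=-\sqrt p$ for all $m\le M$. Lemma 4 applies with
$$F\ge\sqrt p\ln M\ge\sqrt p\,(\ln\ln p-O(1)),$$
and (4) gives the result.

For part (c), the $p^2$ characters $\chi_u$ with $u=ax^2+bx$ are distinct, so they exhaust $\hat{\mathcal E}$. If $a=0\ne b$, then $P_{\chi_u}=1-z^p$. If $a\ne0$, completing the square gives
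$$S(\chi_u^m)=\lambda(m)\,\tau\,\psi\big(-mb^2/(4a)\big)\qquad(p\nmid m),$$
where $|\tau|=\sqrt p$ and $\tau$ does not depend on $m$. Put $\rho=e^{-1/\sqrt p}$. By Cauchy's inequality and (2),
$$\ln|a_d(\chi_u)|\le\sqrt p+\ln2+\sqrt p\,\max_{\alpha\in\mathbb R}\left|\sum_{m\ge1}\frac{\lambda(m)\rho^me(m\alpha)}m\right|.$$
Replacing the weight $\rho^m$ by the cutoff $m\le\sqrt p$ changes the sum by $O(1)$. Lemma 6 and (4) complete the proof. $\blacksquare$

## 6. Conclusion

We determined the error term of the Li-Wan formula for every word and every distance, up to a factor $\exp(O(q_1\ln(2/\gamma)))$, in the range of Theorem 1. In fixed odd characteristic, for $p<\ell\le\sqrt q$ and rates away from $0$ and $1$, the largest error at $r=d$ satisfies $\ln\Delta=(q/p)H(c)+\Theta(\ell\sqrt q)$.

Two questions remain over prime fields. Our lower bounds there hold for some $k$ of positive rate, and we have not proved them at a prescribed rate. For fixed $\ell\ge3$ there is also a gap between the lower bound of order $\sqrt p\ln\ln p$ and the upper bound of order $\sqrt p\ln p$.
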